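# A penalized criterion free of the number of clusters for Gaussian mixtures with variables of decreasing relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maugis and Michel select the number of clusters and the relevant variables of a Gaussian mixture with a penalty proportional to the model dimension. We study their models when the number of clusters is arbitrary and the relevance of the variables decreases at a polynomial rate $\beta$. The class of all such mixtures has the same entropy, up to a constant, as its single Gaussian members. Its minimax risk is $n^{-2\beta/(2\beta+1)}$ for diagonal variances and $n^{-\beta/(\beta+1)}$ for free variances, with no logarithmic factor and no dependence on the number of variables. The dimension penalty misses these rates by a power of $n$, which is determined exactly. Above a smoothness threshold, a criterion that charges for one cluster only attains them adaptively. Non-ordered variables are treated as well.

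**Mathematics Subject Classification.** 62H30, 62G07, 41A46.

**Keywords and phrases.** Model-based clustering, variable selection, penalized likelihood, minimax rate, entropy of convex hulls.

## Introduction

When a Gaussian mixture is fitted to observations with many coordinates, both the number $K$ of clusters and the number $\alpha$ of relevant variables must be chosen. Maugis and Michel [17] make the two choices with a single penalized likelihood criterion and prove an oracle inequality for it. Up to logarithms, their penalty is the model dimension divided by $n$. This dimension is $K$ times the number of parameters of one cluster. A distinctive feature of their work is the case of *ordered* variables, whose total number $Q$ may exceed $n$.

Ordered variables arise, for instance, as the coefficients of curves in a basis. The relevance of such variables fades gradually, and the population need not consist of a few exact types. Both $K$ and $\alpha$ must then grow with $n$, and the criterion pays for their product. Is this price necessary? In other words, how much harder is it to estimate an arbitrary mixture of such components than to estimate one of them?

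We show that it is harder by a constant factor only. For example, suppose that the variances are diagonal and that the component parameters lie in a Sobolev ellipsoid of order one. The minimax squared Hellinger risk is then $n^{-2/3}$, for a single Gaussian and for all mixtures alike. The criterion of [17] has maximal risk $n^{-6/11+o(1)}$. The optimal rate is recovered by constraining the decay of the components and deleting the factor $K$ from the penalty.

Earlier results control either the dimension or the number of clusters. In fixed dimension, the work begun in [7, 8] has led to the sharp rate $(\ln n)^Q/n$ for sub-Gaussian location mixtures [10, 21, 24]; see also the entropic characterization in [9]. This rate is uninformative once $Q\ge\ln n/\ln\ln n$. For location mixtures with fixed $K$ and means in a ball, Doss *et al.* [6] obtain the rate $Q/n$, with a bound that grows rapidly in $K$. For unrestricted finite mixtures, the parameter count is the right complexity up to logarithms [1]. The criterion of [17] is itself nearly minimax over univariate Hölder-type classes [18]. For mixtures in Hilbert spaces, an approximation rate $K^{-1/2}$ in a kernel distance is given in [14]. We know of no earlier sharp rate for mixtures with decreasing relevance and unrestricted $K$ and $Q$.

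Mathematically, the question concerns the entropy of a convex hull. In a Hilbert space, an entropy of order $\varepsilon^{-p}$ passes to the convex hull when $p>2$, but for $p<2$ it can rise to nearly $\varepsilon^{-2}$ [4]. Our proof borrows the localization and the dyadic decomposition that Cohen and DeVore [5] use for Kolmogorov widths under holomorphic maps. Li and Zhang [12] showed that such maps preserve the decay exponent of widths up to an arbitrarily small loss, and that some loss is unavoidable. With Carl's inequality [3], that approach leads to an entropy $\varepsilon^{-p-o(1)}$. The loss is removed here by using the fact that the convex hull of product vectors is much thinner than a ball of their linear span. The resulting structure also controls the likelihood process.

The models and density classes are defined in Section 1. Section 2 contains the results, and Section 3 discusses their scope. The statistical statements are proved in Appendix A, from the entropy and approximation bounds of Appendix B. Appendix C collects the required facts on Gaussian densities.

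## 1. Model selection principles

### 1.1. Framework

Let $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^Q$ be independent with density $s$, and let $\gamma_n(t)=-n^{-1}\sum_i\ln t(\mathbf y_i)$. We write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$, $\mathrm{KL}(f,g)=\int f\ln(f/g)$ and $\chi^2(f,g)=\int(f-g)^2/g$. For densities, $d_H^2\le \mathrm{KL}\le\chi^2$.

Let $\mathbf v\subset\{1,\dots,Q\}$ have cardinality $\alpha\ge1$. An element of the model $\mathcal S_{(K,\mathbf v)}$ of [17] is a mixture of $K$ Gaussian densities in the variables $\mathbf v$, multiplied by the $\mathcal N(0,\omega^2I)$ density in the others. The means lie in $[-\bar\mu,\bar\mu]^\alpha$, while $\omega^2$ and the eigenvalues of the variance matrices lie in $[\lambda_m,\lambda_M]$. In the ordered case $\mathbf v=\{1,\dots,\alpha\}$, and the model is written $\mathcal S_{(K,\alpha)}$.

We treat the two collections in which the components vary freely:

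- $[L_kB_k]$, with diagonal variances, for which we set $q=1$;
- $[L_kC_k]$, with arbitrary variances, for which we set $q=2$.

The model dimension is $D(K,\alpha)=K\,D(1,\alpha)$, where $D(1,\alpha)$ equals $2\alpha+1$ and $1+\alpha+\alpha(\alpha+1)/2$ respectively. Thus $\max(2\alpha,\alpha^q/2)\le D(1,\alpha)\le3\alpha^q$. Propositions B.4 and B.6 of [17] bound the bracketing entropy by
$$\mathcal H_{[.]}(\varepsilon,\mathcal S_{(K,\mathbf v)},d_H)\le C\,D(K,\alpha)\ln(2Q/\varepsilon),\qquad 0<\varepsilon\le1. \tag{1.1}$$

Given a collection of models with maximum likelihood estimators (MLEs) $\hat s_m$, the penalized estimator is $\hat s_{\hat m}$, where $\hat m$ minimizes $\gamma_n(\hat s_m)+\mathrm{pen}(m)$.

### 1.2. Variables of decreasing relevance

The noise variance is normalized to one, and we assume $\lambda_m<1<\lambda_M$ and $0<R\le\bar\mu$. Let $\mathbb H$ be the space of pairs $\theta=(\mu,E)$, where $\mu\in\mathbb R^Q$ and $E$ is a diagonal ($q=1$) or symmetric ($q=2$) matrix. Its norm is given by $\|\theta\|^2=\|\mu\|^2+\|E\|_F^2$. The $\mathcal N(\mu,I+E)$ density is denoted $\Phi_\theta$.

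Let $\Pi_\alpha$ be the projection of $\mathbb H$ that cancels every entry with an index larger than $\alpha$. For $\beta>0$, define
$$\Theta(\beta,R)=\Big\{\theta:\ \mathrm{spec}(I+E)\subset[\lambda_m,\lambda_M],\ \ \|\theta-\Pi_\alpha\theta\|\le R(1+\alpha)^{-\beta}\ \text{ for }\alpha=0,1,\dots\Big\}.$$
For $q=1$, the decay condition holds on the Sobolev ellipsoid $\sum_jj^{2\beta}\{\mu_j^2+(\sigma_j^2-1)^2\}\le R^2$. The class studied in this paper is
$$\mathcal W(\beta,R)=\Big\{\int\Phi_\theta\,d\pi(\theta):\ \pi\text{ a probability measure on }\Theta(\beta,R)\Big\}.$$
No assumption is made on the number, the proportions or the separation of the components.

For a density $t$, let $t_\alpha$ be its marginal on the first $\alpha$ variables, multiplied by the standard Gaussian density of the others. If $t=\int\Phi_\theta\, d\pi$, then $t_\alpha=\int\Phi_{\Pi_\alpha\theta}\,d\pi$. Since $\Theta(\beta,R)$ is stable under $\Pi_\alpha$,
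$$\mathcal W_\alpha(\beta,R):=\{t_\alpha:\ t\in\mathcal W(\beta,R)\}\subset\mathcal W(\beta,R).$$
An MLE on $\mathcal W_\alpha(\beta,R)$ exists and can be chosen with at most $n$ components [13]. It therefore belongs to one of the models $\mathcal S_{(K,\alpha)}$.

Throughout,
$$p=\frac q\beta,\qquad p^*=\frac{2p}{2+p},\qquad R_0=\min(R,\,1-\lambda_m,\,\lambda_M-1).$$
The set $\Theta(\beta,R)$ contains the centered ball of radius $R_0\alpha^{-\beta}$ of the range of $\Pi_\alpha$. The positive constants $c,C,n_0$ may depend on $\beta,R,\bar\mu,\lambda_m,\lambda_M$ and on fixed auxiliary parameters. They never depend on $n,Q,K,\alpha,\varepsilon$ or $s$.

## 2. Main results

### 2.1. Entropy result

**Theorem 2.1.** *For all $\beta>0$, $Q\ge1$ and $\varepsilon\in(0,1]$, there is a set $\mathcal G$ of densities such that*
$$\ln\operatorname{card}\mathcal G\le C\varepsilon^{-q/\beta}\qquad\text{and}\qquad\sup_{t\in\mathcal W(\beta,R)}\ \min_{g\in\mathcal G}\chi^2(t,g)\le\varepsilon^2 .$$

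The Hellinger entropy obeys the same bound. For large $Q$, single Gaussian densities already reach this order, because $\Theta(\beta,R)$ contains a ball of radius $R_0\alpha^{-\beta}$ in dimension at least $\alpha^q/2$. A more precise form of the theorem is proved in Appendix B.3.

### 2.2. Ordered variable case

**Theorem 2.2.** *For every $\beta>0$ and $Q\ge n\ge n_0$,*
$$c\,n^{-\frac{2\beta}{2\beta+q}}\le\inf_{\hat s}\sup_{s\in\mathcal W(\beta,R)}\mathbb E\,d_H^2(s,\hat s)\le\inf_{\hat s}\sup_{s\in\mathcal W(\beta,R)}\mathbb E\,\mathrm{KL}(s,\hat s)\le C\,n^{-\frac{2\beta}{2\beta+q}}.$$
*The lower bound remains true when $s$ is restricted to single Gaussian densities.*

We next describe a likelihood criterion that attains this rate without knowledge of $\beta$. Fix $q/2<\beta_0\le\beta_1$ and, in this subsection, set $L=0$. For $\beta\in[\beta_0,\beta_1]$, let $x(\beta)$ be the positive solution of
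$$x^{2\beta}\max(x^q,xL)=n. \tag{2.1}$$
Let $\mathcal M_n$ be the set of values of $\lceil x(\beta)\rceil$. For $\alpha\in\mathcal M_n$, let $\beta(\alpha)$ be the smallest $\beta\in[\beta_0,\beta_1]$ with $\lceil x(\beta)\rceil=\alpha$, and put $\mathcal T_\alpha=\mathcal W_\alpha(\beta(\alpha),R)$. This model has $\alpha$ relevant variables and any number of clusters.

**Theorem 2.3.** *There are constants $\kappa_0$ and $C$, depending only on $\beta_0,\beta_1,R,\lambda_m,\lambda_M$, with the following property. Let $Q\ge n$, $\kappa\ge\kappa_0$ and*
$$\mathrm{pen}(\alpha)=\kappa\,\frac{D(1,\alpha)}n .$$
*For every density $s$, the penalized estimator $\hat s$ on $(\mathcal T_\alpha)_{\alpha\in\mathcal M_n}$ satisfies*
$$\mathbb E\,d_H^2(s,\hat s)\le C\inf_{\alpha\in\mathcal M_n}\{\mathrm{KL}(s,\mathcal T_\alpha)+\mathrm{pen}(\alpha)\}.$$
*Its maximal risk over $\mathcal W(\beta,R)$ is at most $C\kappa\,n^{-2\beta/(2\beta+q)}$, simultaneously for all $\beta\in[\beta_0,\beta_1]$.*

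The penalty is that of a single Gaussian, although the fitted mixture may have $n$ components. Some lower bound on $\beta$ is needed for such a result. For diagonal variances, the threshold $1/2$ cannot be lowered.

**Proposition 2.4.** *Let $q=1$, $\beta<1/2$ and $Q\ge n$. There is a Gaussian density $s\in\mathcal W(\beta,R)$, depending on $n$, for which the following holds with probability tending to one. For every $\alpha$, every MLE $\hat s$ on $\mathcal W_\alpha(\beta,R)$ satisfies*
$$d_H^2(s,\hat s)\ge c(\ln n)^{-4\beta/(1-2\beta)}.$$

### 2.3. Non-ordered variable case

Let $\mathcal W^*(\beta,R)$ be the union of the images of $\mathcal W(\beta,R)$ under all permutations of the variables. The order of relevance is now unknown. As with the relevant subset in [17], it is common to all clusters.

Define $\mathcal M_n$ and $\mathcal T_\alpha$ as above, with $L=\ln Q$ in (2.1). For a list $\mathbf v$ of $\alpha\in\mathcal M_n$ distinct variables, let $\mathcal T_{\mathbf v}$ be the copy of $\mathcal T_\alpha$ in which $\mathbf v$ replaces $(1,\dots,\alpha)$.

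**Theorem 2.5.** *Let $n_0\le n\le Q\le e^n$ and*
$$r_n(\beta)=n^{-\frac{2\beta}{2\beta+q}}+\Big(\frac{\ln Q}n\Big)^{\frac{2\beta}{2\beta+1}}.$$

(i) *Theorem 2.2 holds for $\mathcal W^*(\beta,R)$, with the rate $r_n(\beta)$.*

(ii) *Theorem 2.3 holds for the models $\mathcal T_{\mathbf v}$ and the penalty $\kappa\{D(1,\alpha)+\alpha\ln Q\}/n$. The maximal risk over $\mathcal W^*(\beta,R)$ is at most $C\kappa\, r_n(\beta)$.*

### 2.4. Exact rate of the dimension penalty

Assume $n\le Q\le n^A$ for a fixed $A$. By formulas (A.1) and (A.2) of [17], the penalty shapes in Theorems 2.2 and 2.3 of that paper are then of order $D(K,\alpha)\ln Q/n$.

**Theorem 2.6.** *Let $\beta>0$. Let $\tilde s$ be the penalized estimator on the ordered or the non-ordered collection $(\mathcal S_{(K,\mathbf v)})$, with a penalty such that*
$$\kappa_1\le\frac{n\,\mathrm{pen}(K,\mathbf v)}{D(K,\alpha)\ln Q}\le\kappa_2,$$
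*where $\kappa_1,\kappa_2$ are fixed and $\kappa_1$ is large enough. As $n\to\infty$,*
$$\sup_{s\in\mathcal W(\beta,R)}\mathbb E\,d_H^2(s,\tilde s)=n^{-\frac2{2+p+p^*}+o(1)}.$$
*The same holds if every model is intersected with $\mathcal W(\beta,R)$.*

The minimax rate is $n^{-2/(2+p)}$, so a power of $n$ is lost for every $\beta$. By the last assertion, the loss persists when $\beta$, $R$ and the noise variance are known. Its cause is that an accuracy $\varepsilon$ requires $\varepsilon^{-p^*+o(1)}$ clusters (Propositions B.5 and B.6), and the penalty charges each of them in full.

## 3. Discussion

When the relevance of the variables decreases polynomially, the parameter count overstates the complexity of a Gaussian mixture. The number of clusters needed for a good approximation grows like a power of $n$, yet together they have the entropy order of one cluster. A criterion meant for density estimation on these classes should therefore restrict the decay of the components and leave their number free.

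The results have several limits. The constants are not explicit, and those given by the proof grow quickly with $R$. The criterion of Theorem 2.3 takes $R$ and the noise variance as known, and its computation is not studied. The number of components it returns is not claimed to estimate a number of populations. Theorem 2.6 concerns penalties of the size prescribed in [17], and does not cover smaller ones calibrated from the data. Finally, the minimax rates are established for all $\beta>0$, but the behaviour of the MLE with unrestricted $K$ is left open for $q=1$, $\beta=1/2$ and for $q=2$, $\beta\le1$.

## A. Proofs of the statistical results

### A.1. Proof of Theorems 2.2 and 2.5(i)

Let $t\in\mathcal W(\beta,R)$. Convexity of KL and (C.1) give $\mathrm{KL}(t,t_\alpha)\le C\alpha^{-2\beta}$. For any density $g$, the ratio $t_\alpha/g_\alpha$ depends on the first $\alpha$ variables only. Hence
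$$\mathrm{KL}(t,g_\alpha)=\mathrm{KL}(t,t_\alpha)+\mathrm{KL}(t_\alpha,g_\alpha)\le C\alpha^{-2\beta}+\mathrm{KL}(t,g). \tag{A.1}$$

*Upper bounds.* For a finite set $\mathcal G$ of densities, the averaged Bayes predictor of Yang and Barron [25] satisfies
$$\mathbb E\,\mathrm{KL}(s,\hat s)\le\min_{g\in\mathcal G}\mathrm{KL}(s,g)+n^{-1}\ln\operatorname{card}\mathcal G .$$
In the ordered case, apply this to the set of Theorem 2.1 with $\varepsilon=n^{-1/(2+p)}$.

In the non-ordered case, replace each $g$ by the permuted copies of $g_\alpha$, of which there are at most $Q^\alpha$. By (A.1), the bound increases by at most $C\alpha^{-2\beta}+\alpha\ln Q/n$. Take $\alpha=\lceil(n/\ln Q)^{1/(2\beta+1)}\rceil$.

*Lower bounds.* We use Birgé's form of Fano's lemma [16, Sect. 2.3]. If $M\ge2$ densities satisfy $d_H\ge u$ and $n\,\mathrm{KL}\le\frac12\ln M$ pairwise, then their minimax squared Hellinger risk is at least $cu^2$.

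Take $\alpha=\lceil n^{1/(2\beta+q)}\rceil$ and $u=c_1\alpha^{-\beta}$, with $c_1\le R_0$. The ball of radius $u$ in the range of $\Pi_\alpha$ contains at least $2^{\alpha^q/2}$ points at mutual distance at least $u/2$. Since $nu^2\le c_1^2\alpha^q$, (C.1) shows that the lemma applies for small $c_1$. This proves Theorem 2.2.

For the second term of $r_n(\beta)$, take $\alpha=\lceil(n/\ln Q)^{1/(2\beta+1)}\rceil$. For $n\ge n_0$ we have $Q\ge4\alpha$ and $\ln(Q/\alpha)\ge c\ln Q$. By [16, Lemma 4.10], there are at least $\exp(c\alpha\ln Q)$ sets of $\alpha$ variables whose symmetric differences have size at least $\alpha/2$. To each set, attach the Gaussian with identity variance whose mean is $c_1\sqrt{\ln Q/n}$ on that set and zero elsewhere. For small $c_1$, these densities belong to $\mathcal W^*(\beta,R)$, and the lemma gives the lower bound $c\alpha\ln Q/n$. ∎

### A.2. Proof of Theorems 2.3 and 2.5(ii)

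**Proposition A.1.** *Let $\beta\in[\beta_0,\beta_1]$ and $\varepsilon=n^{-1/(2+p)}$. For every density $s$ and every $x>0$, with probability at least $1-2e^{-x}$,*
$$c\,d_H^2(s,t)\le\gamma_n(t)-\gamma_n(s)+C(\varepsilon^2+x/n)\qquad\text{for all }t\in\mathcal W(\beta,R).$$
*The constants are uniform in $\beta$.*

*Proof.* Here $p<2$. Apply Proposition B.3 with $r=4/(2-p)$ and fix one part. Its members are written $t=g(1+h)$, with $h=\sum_ih_i$. Let $P_n$ be the empirical measure and $P$ the law with density $s$.

*An envelope.* Let $V\subset L^r(g)$ have dimension $d$. By Lewis' lemma [11], it has a basis $(f_j)$ such that $\int S^{r-2}f_jf_k\,g=\mathbb 1_{j=k}$, where $S^2=\sum_jf_j^2$. In particular $\int S^rg=d$. For $f=\sum_j\lambda_jf_j$, Hölder's inequality gives
$$\|\lambda\|^2=\int S^{r-2}f^2g\le d^{1-2/r}\|f\|_r^2 .$$
Since $|f|\le\|\lambda\|S$, the unit ball of $V$ has an envelope of norm at most $\sqrt d$. Summing over the spaces $V_i$ yields a function $U$ with $|h|\le U$ on the whole part and $\|U\|_{L^r(g)}\le C\varepsilon^{1-p/2}$. By the choice of $r$,
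$$\int gU\mathbb 1_{U>1}\le\int gU^r\le C\varepsilon^2. \tag{A.2}$$

Put $\bar g=g(1+U\mathbb 1_{U>1})$ and $b=\mathbb 1_{U\le1}\,g/(s+g)$. Considering the cases $U\le1$ and $U>1$ separately, we get
$$\frac12\ln\frac ts\le\ln\frac{s+t}{2s}\le\ln\frac{s+\bar g}{2s}+bh. \tag{A.3}$$

*The first term.* Pointwise, $|\sqrt s-\sqrt{(s+\bar g)/2}|\ge|\sqrt s-\sqrt{\bar g}|/4$. By (A.2), $\int\bar g\le1+C\varepsilon^2$ and $d_H^2(g,\bar g)\le C\varepsilon^2$. Therefore
$$\int\sqrt{s(s+\bar g)/2}\le1-c\,d_H^2(s,g)+C\varepsilon^2 .$$
Markov's inequality then gives, with probability at least $1-e^{-x}$,
$$P_n\ln\frac{s+\bar g}{2s}\le-c\,d_H^2(s,g)+C\varepsilon^2+2x/n. \tag{A.4}$$

*The second term.* We have $\int gh=0$, $\|h\|_{L^2(g)}\le\varepsilon$ and $\frac s{s+g}=\frac12+\frac{s-g}{2(s+g)}$. Hence (A.2) and the Cauchy–Schwarz inequality give
$$P(bh)\le C\varepsilon^2+\varepsilon\,d_H(s,g). \tag{A.5}$$

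Moreover $|bh|\le1$, and $P(bf)^2\le\int f^2g$ for every $f$. Let $Z$ be the supremum of $|(P_n-P)(bh)|$ over the part. It can be taken over a countable subset, since a family of continuous densities is separable for locally uniform convergence. Expanding each $h_i$ in an $L^2(g)$-orthonormal basis of $V_i$, we obtain
$$\mathbb EZ\le\sum_i\varepsilon_i\sqrt{\dim V_i/n}\le C\varepsilon^{1-p/2}n^{-1/2}=C\varepsilon^2 .$$
By Talagrand's inequality [23], with probability at least $1-e^{-x}$,
$$Z\le C\big(\mathbb EZ+\varepsilon\sqrt{x/n}+x/n\big)\le C(\varepsilon^2+x/n).$$

Combine this with (A.3)–(A.5) and $d_H(t,g)\le\varepsilon$. The term $\varepsilon\,d_H(s,g)$ is absorbed by the negative term of (A.4), which gives the claim on one part. There are at most $\exp(Cn\varepsilon^2)$ parts, so a union bound completes the proof. ∎

We now treat the two theorems together. Let $m$ stand for $\alpha$ or $\mathbf v$, and put $\rho_m=\alpha(1+L)$, so that $\sum_me^{-\rho_m}\le1$. For $\beta=\beta(\alpha)$, equation (2.1) gives
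$$n^{-2\beta/(2\beta+q)}\le x(\beta)^{-2\beta}\le(\alpha^q+\alpha L)/n .$$
Apply Proposition A.1 to every model, with $x+\rho_m$ in place of $x$. If $\kappa_0$ is large enough, then with probability at least $1-2e^{-x}$,
$$c\,d_H^2(s,\hat s)\le\gamma_n(\hat s)-\gamma_n(s)+\mathrm{pen}(\hat m)+Cx/n\le\gamma_n(t)-\gamma_n(s)+\mathrm{pen}(m)+Cx/n$$
for any $m$ and $t\in\mathcal T_m$. Integration in $x$ gives the oracle inequality.

If $s$ belongs to the class of index $\beta$, take $\alpha=\lceil x(\beta)\rceil$. In the non-ordered case, let $\mathbf v$ list the first $\alpha$ variables in the order attached to $s$. Since $\beta(\alpha)\le\beta$, the truncation of $s$ lies in the model, and the bias is at most $Cx(\beta)^{-2\beta}$. Since $\alpha\le2x(\beta)$, the penalty is at most $C\kappa\,x(\beta)^{-2\beta}$. By (2.1), $x(\beta)^{-2\beta}$ has the announced order. ∎

### A.3. Proof of Proposition 2.4

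Let $j=\lceil(C_1\ln n)^{2/(1-2\beta)}\rceil$ and $B=\{l:\ j/2<l<j\}$. Let $s$ have identity variance and a single nonzero mean coordinate $\mu_j=Rj^{-\beta}$. With probability tending to one, all observations satisfy $\|\mathbf y_{i,B}\|\ge\sqrt j/2$ and $|\mathbf y_{i,j}|\le R+2\sqrt{\ln n}$. We work on this event.

Let $\hat s=\int\Phi_\theta\,d\hat\pi$ be an MLE. The first order condition is $\sum_i\Phi_\theta(\mathbf y_i)/\hat s(\mathbf y_i)\le n$ on $\Pi_\alpha\Theta(\beta,R)$, with equality $\hat\pi$-almost everywhere. So for $\hat\pi$-almost every $\theta$, there is an $i$ such that
$$\Phi_\theta(\mathbf y_i)\ge\hat s(\mathbf y_i)\ge n^{-1}\Phi_{\theta'}(\mathbf y_i)\qquad\text{for all }\theta'\in\Pi_\alpha\Theta(\beta,R). \tag{A.6}$$

Suppose that such a $\theta$ has $|\mu_j|\ge Rj^{-\beta}/2$, which forces $j\le\alpha$. Form $\theta'$ by cancelling $\mu_j$ and adding to $\mu_B$ a vector $\Delta$ of norm $Rj^{-\beta}/20$, in the direction of $(\mathbf y_{i,l}/\sigma_l^2)_{l\in B}$. Since $\|\mu_B\|\le2Rj^{-\beta}$, we have $2\|\mu_B\|\|\Delta\|+\|\Delta\|^2\le\mu_j^2$. No tail norm increases, so $\theta'$ is admissible.

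The log-density at $\mathbf y_i$ increases by at least $cj^{1/2-\beta}-C\sqrt{\ln n}$. For large $C_1$ this exceeds $\ln n$, which contradicts (A.6). Hence the means of the $j$th variable under $s$ and $\hat s$ differ by at least $Rj^{-\beta}/2$, and (C.4) concludes the proof. ∎

### A.4. Proof of Theorem 2.6

If $t$ lies in a bracket $[l,u]$ of size $1/n$, then $\int\sqrt{su}\le1-d_H^2(s,t)/2+1/n$. Summing over the brackets of (1.1), we obtain
$$\mathbb E\sup_{t\in\mathcal S_{(K,\mathbf v)}}\exp\Big[\frac n2\big\{\gamma_n(s)-\gamma_n(t)+d_H^2(s,t)\big\}\Big]\le Q^{CD(K,\alpha)}.$$
Also $\sum_{K,\mathbf v}Q^{-D(K,\alpha)}\le\sum_{K,\alpha}Q^{-K\alpha}\le1$ for $Q\ge3$. Take $\kappa_1\ge4(C+1)$, multiply the display by $e^{-n\,\mathrm{pen}(K,\mathbf v)/4}$, and sum over the models. Jensen's inequality and the definition of $\tilde s$ then give
$$\mathbb E\Big[d_H^2(s,\tilde s)+\tfrac12\mathrm{pen}(\hat K,\hat{\mathbf v})\Big]\le\inf_{K,\mathbf v}\{\mathrm{KL}(s,\mathcal S_{(K,\mathbf v)})+\mathrm{pen}(K,\mathbf v)\}.$$

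Put $\xi=n^{-1/(2+p+p^*)}$, $K=\lceil\xi^{-p^*}\rceil$ and $\alpha=\lceil\xi^{-1/\beta}\rceil$. By Proposition B.5 and (A.1), the right side is at most $\xi^{2-o(1)}$, uniformly on $\mathcal W(\beta,R)$. This proves the upper bound. It also shows that, uniformly on the class,
$$\mathbb E[\hat K\hat\alpha^q]\le\xi^{-p-p^*-o(1)}. \tag{A.7}$$

For the lower bound, fix a small $\zeta'>0$ and put $\varepsilon=\xi^{1+\zeta'}$. Then $Q\ge n\ge3\lceil\varepsilon^{-1/\beta}\rceil$ for large $n$. Choose $\zeta>0$ such that $(1+\zeta')(p+p^*-\zeta)>p+p^*$, and let $s$ be the density of Proposition B.6.

By (A.7) and Markov's inequality, $\hat K\hat\alpha^q\le\varepsilon^{-p-p^*+\zeta}$ with probability tending to one. On this event, either $\hat K\le\varepsilon^{-p^*+\zeta}$ or $\hat\alpha\le\varepsilon^{-1/\beta}$, so that $d_H(s,\tilde s)\ge c\varepsilon$. As $\zeta'$ is arbitrarily small, the lower bound follows.

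The approximating mixtures used above belong to $\mathcal W(\beta,R)$. The proof is therefore unchanged for the intersected models. ∎

## B. Tools: entropy and approximation of mixture classes

The constants in Sections B.1–B.3 are uniform for $\beta$ in a compact interval. For the statements that assume $p<2$, this interval must lie in $(q/2,\infty)$.

### B.1. Localization and expansion

We use the natural parameter $\eta(\theta)$ and the polynomials $\ell_\eta$ of Appendix C. The map $\eta$ is Lipschitz, and $\eta(\Pi_\alpha\theta)$ lies in the range of $\Pi_\alpha$. Hence, on $\Theta(\beta,R)$,
$$\|\eta(\theta)-\Pi_\alpha\eta(\theta)\|\le C(1+\alpha)^{-\beta}. \tag{B.1}$$

Fix $r\ge2$ and a small $\delta>0$. By (B.1), $\Theta(\beta,R)$ splits into $J$ Borel cells on which $\eta$ has diameter at most $\delta$, with $J$ bounded independently of $Q$. Indeed, it suffices to choose $\alpha$ so that (B.1) is below $\delta/4$, and to partition a bounded subset of the range of $\Pi_\alpha$.

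Consider one cell. Choose $\theta_0$ in it, and put $\psi=\Phi_{\theta_0}$ and $\eta=\eta(\theta)-\eta(\theta_0)$. Unless another measure is indicated, norms of functions refer to $\psi$.

For $l\ge0$, let $\mathbb H_l$ be the range of $\Pi_{2^{l+1}-1}-\Pi_{2^l-1}$. Its dimension is at most $d_l:=8\cdot2^{ql}$. By (B.1), the component $\eta_l$ of $\eta$ in $\mathbb H_l$ satisfies
$$\|\eta_l\|\le\delta_l:=\min(\delta,Cd_l^{-1/p}).$$
Set $a_l=4rC_0\delta_l$, with $C_0$ as in (C.3). Then
$$a_l\le A_0d_l^{-1/p}\ \text{ with $A_0$ independent of }\delta,\qquad a_l\to0\ \text{ as }\delta\to0. \tag{B.2}$$
By dominated convergence, we may assume that $\sum_la_l\le1/2$.

For a word $\mathbf l=(l_1,\dots,l_k)$, write $a_{\mathbf l}=\prod_ia_{l_i}$, and likewise for other sequences. Let $\mathcal B_{\mathbf l}$ be the convex hull of
$$\Big\{\frac1{k!}\,\ell_{\zeta_1}\cdots\ell_{\zeta_k}:\ \zeta_i\in\mathbb H_{l_i},\ \|\zeta_i\|\le\delta_{l_i}\Big\}.$$
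This compact set spans a space $V_{\mathbf l}$ of dimension at most $d_{\mathbf l}$. By (C.3), its elements have $L^{2r}$ norm at most $a_{\mathbf l}$.

Let $\mathcal F$ be the set of functions $F=\int e^{\ell_\eta}d\nu$, where $\nu$ is a probability measure on the cell. Expanding the exponential gives
$$F=1+\sum_{\mathbf l}F_{\mathbf l},\qquad F_{\mathbf l}\in\mathcal B_{\mathbf l}. \tag{B.3}$$
The sum runs over nonempty words and converges absolutely, pointwise and in $L^{2r}$. The same expansion of $e^{-\ell_\eta}$, together with Jensen's inequality, gives the second of the bounds
$$\|F\|_{2r}\le2,\qquad\|1/F\|_{2r}\le2. \tag{B.4}$$

Finally, $\int\psi e^{\ell_\eta}\ge1$. By (C.2), every $t\in\mathcal W(\beta,R)$ can thus be written as a sum over the cells:
$$t=\sum_{j=1}^Jz_j\psi_jF_j,\qquad z_j\in[0,1],\quad F_j\in\mathcal F_j. \tag{B.5}$$

### B.2. Control of the entropy in one cell

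Let $N_{\mathbf l}(u)$ be the least number of $L^{2r}$ balls of radius $u$ that cover $\mathcal B_{\mathbf l}$. It equals one for $u\ge a_{\mathbf l}$. For a word $\mathbf l$ of length $k$, let $l$ be its largest letter, and let $\mathbf m$ be the word left when the first occurrence of $l$ is deleted. A given pair $(l,\mathbf m)$ comes from at most $k$ words. Put $\tau=\min(1,p)/12$.

**Lemma B.1.** *For $u<a_{\mathbf l}$,*
$$\ln N_{\mathbf l}(u)\le Ck\,d_l\,d_{\mathbf m}^{1-\tau}(a_{\mathbf l}/u)^{p/4}.$$

*Proof.* Comparison of volumes gives $\ln N_{\mathbf l}(u)\le d_ld_{\mathbf m}\ln(3a_{\mathbf l}/u)$.

The unit ball of $\mathbb R^d$ lies in the convex hull of at most $5^d$ points of norm at most $2$. By multilinearity and (C.3), $\mathcal B_{\mathbf l}$ therefore lies in the convex hull of at most $5^{kd_l}$ functions of norm at most $a_{\mathbf l}$. Maurey's lemma [20] states that in $L^{2r}$, the convex hull of $M$ points of norm at most $a$ is covered by $M^m$ balls of radius $Ca/\sqrt m$, for every integer $m\ge1$. Thus $\ln N_{\mathbf l}(u)\le Ckd_l(a_{\mathbf l}/u)^2$.

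Take the geometric mean of the two bounds, with weights $1-\tau$ and $\tau$. The result follows from $3\tau\le p/4$ and from $1\le\ln(3x)\le Cx^\tau$ for $x\ge1$. ∎

The gain $d_{\mathbf m}^{-\tau}$ over the dimension of $V_{\mathbf l}$ is what makes the next sums converge without loss.

**Proposition B.2.** *If $\delta$ is small enough, then for every $\varepsilon>0$ there are radii $u_{\mathbf l}>0$ such that*
$$\sum_{\mathbf l}u_{\mathbf l}\le C\varepsilon,\qquad\sum_{\mathbf l}\ln N_{\mathbf l}(u_{\mathbf l})\le C\varepsilon^{-p}.$$
*If $p<2$, they also satisfy $\sum_{\mathbf l}u_{\mathbf l}\sqrt{d_{\mathbf l}}\le C\varepsilon^{1-p/2}$.*

*Proof.* Define $w_l$ by $w_l^{1+p}=d_l^{1-\tau}a_l^p$. If $p<2$, define also $v_l=w_l^{1-p/2}(d_la_l^p)^{1/2}$. By (B.2), both sequences are dominated by summable geometric sequences that do not depend on $\delta$, and both tend to zero termwise with $\delta$. Choose $\delta$ so that their sums are at most $1/2$.

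For a word $\mathbf l$ with associated pair $(l,\mathbf m)$, set
$$x=\frac{A_0d_l^{-1/p}a_{\mathbf m}}{\varepsilon w_{\mathbf m}},\qquad u_{\mathbf l}=\varepsilon w_{\mathbf m}\min(x,1/x).$$
For fixed $\mathbf m$, the number $x$ runs through a geometric sequence of ratio $2^{-\beta}$ as $l$ varies, and
$$d_l=x^{-p}\{A_0a_{\mathbf m}/(\varepsilon w_{\mathbf m})\}^p.$$

If $x\le1$, then $u_{\mathbf l}\ge a_{\mathbf l}$ and $N_{\mathbf l}(u_{\mathbf l})=1$. If $x>1$, then $a_{\mathbf l}/u_{\mathbf l}\le x^2$, and Lemma B.1 gives
$$\ln N_{\mathbf l}(u_{\mathbf l})\le Ck\,\varepsilon^{-p}x^{-p/2}\,d_{\mathbf m}^{1-\tau}(a_{\mathbf m}/w_{\mathbf m})^p=Ck\,\varepsilon^{-p}x^{-p/2}w_{\mathbf m}.$$
If $p<2$, we also have
$$u_{\mathbf l}\sqrt{d_{\mathbf l}}=A_0^{p/2}\varepsilon^{1-p/2}v_{\mathbf m}\min(x^{1-p/2},x^{-1-p/2}).$$

Summing over $l$, the three quantities are bounded respectively by $C\varepsilon w_{\mathbf m}$, $Ck\varepsilon^{-p}w_{\mathbf m}$ and $C\varepsilon^{1-p/2}v_{\mathbf m}$. Over words of length $k-1$, the sums of $w_{\mathbf m}$ and of $v_{\mathbf m}$ are at most $2^{1-k}$. Since $\sum_kk^22^{1-k}<\infty$, the proof is complete. ∎

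### B.3. Proof of Theorem 2.1

**Proposition B.3.** *Let $r\ge2$ and $\varepsilon\in(0,1]$. The class $\mathcal W(\beta,R)$ splits into at most $\exp(C\varepsilon^{-p})$ parts with the following property. To each part are attached a positive density $g$, countably many finite-dimensional spaces $V_i\subset L^r(g)$ of continuous functions, and numbers $\varepsilon_i$. Every member of the part can be written*
$$t=g\Big(1+\sum_ih_i\Big),\qquad h_i\in V_i,\quad\|h_i\|_{L^r(g)}\le\varepsilon_i .$$
*Moreover $\sum_i\varepsilon_i\le\varepsilon$ and, if $p<2$, $\sum_i\varepsilon_i\sqrt{\dim V_i}\le C\varepsilon^{1-p/2}$.*

Theorem 2.1 follows by taking $r=2$.

*Proof.* For each $t$, fix one representation (B.5) together with its expansions (B.3). Classify $t$ according to:

- the integers $m_j=\lfloor z_j^{1/r}/\varepsilon\rfloor+1$;
- for all $j$ and $\mathbf l$, the first ball containing $F_{j,\mathbf l}$ in a fixed minimal covering of radius $u_{\mathbf l}$.

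By Proposition B.2, this produces at most $\{(2/\varepsilon)\exp(C\varepsilon^{-p})\}^J$ parts.

In a given part, select one member and let $\tilde F_j$ be its functions. Put $\tilde z_j=(m_j\varepsilon)^r$ and $g_0=\sum_j\tilde z_j\psi_j\tilde F_j$. Then $m_j\varepsilon\le2$ and $0\le1-z_j/\tilde z_j\le r/m_j$. Every member of the part satisfies
$$\frac t{g_0}-1=\sum_j\frac{\tilde z_j\psi_j}{g_0}\Big\{\Big(\frac{z_j}{\tilde z_j}-1\Big)\tilde F_j+\frac{z_j}{\tilde z_j}\sum_{\mathbf l}(F_{j,\mathbf l}-\tilde F_{j,\mathbf l})\Big\}. \tag{B.6}$$

Since $g_0\ge\tilde z_j\psi_j\tilde F_j$, the Cauchy–Schwarz inequality and (B.4) give, for every $H$,
$$\int\Big|\frac{\tilde z_j\psi_jH}{g_0}\Big|^rg_0\le\tilde z_j\int|H|^r\tilde F_j^{1-r}\psi_j\le\big(2m_j\varepsilon\,\|H\|_{L^{2r}(\psi_j)}\big)^r .$$
Consequently, the term of (B.6) containing $\tilde F_j$ lies in a fixed line and has $L^r(g_0)$ norm at most $4r\varepsilon$. The term indexed by $(j,\mathbf l)$ lies in a fixed space of dimension at most $d_{\mathbf l}$ and has norm at most $8u_{\mathbf l}$.

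It remains to normalize. The mass $Z=\int g_0$ is bounded by a constant, and integrating (B.6) against $g_0$ gives $|Z-1|\le C\varepsilon$. With $g=g_0/Z$,
$$t/g-1=(Z-1)+Z(t/g_0-1).$$
This adds one constant term and multiplies the other norms by $Z^{1-1/r}$. Proposition B.2 now gives the two required sums up to constant factors. Replacing $\varepsilon$ by $\varepsilon/C$ ends the proof. ∎

### B.4. Approximation by finite mixtures

The next lemma refines Maurey's sampling bound, in the spirit of [15, 22]. Its proof is a rounding argument of the Beck–Fiala type [2], which keeps the weights nonnegative.

**Lemma B.4.** *In a Hilbert space, let $x_1,\dots,x_M$ lie within distance $u>0$ of a subspace $V$ of dimension at most $m$, where $m\ge1$. For every convex combination $F$ of these points, there is a convex combination $F'$ of at most $3m+2$ of them such that*
$$F-F'\perp V\qquad\text{and}\qquad\|F-F'\|^2\le2u^2/m .$$

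*Proof.* Repeating points if necessary, write $F=\sum_iw_i^0x_i$ with $w_i^0\le1/m$. Let $x_i^\perp$ be the component of $x_i$ orthogonal to $V$. Among the probability vectors $w$ with $w_i\le1/m$ and $\sum_iw_ix_i-F\perp V$, choose one that minimizes
$$\varphi(w)=\Big\|\sum_i(w_i-w_i^0)x_i^\perp\Big\|^2-2u^2\sum_iw_i^2 .$$

Suppose that $M'>2m+2$ of its coordinates lie in $(0,1/m)$. The perturbations of these coordinates that preserve the linear constraints form a space of dimension $M''\ge M'-m-1>M'/2$. On this space, the quadratic part of $\varphi$ has trace at most $M'u^2-2M''u^2<0$. So $\varphi$ is strictly concave along some feasible line through $w$, which contradicts minimality.

At most $m$ coordinates equal $1/m$, so $w$ has at most $3m+2$ nonzero coordinates. Finally, $\varphi(w)\le\varphi(w^0)\le0$ and $\sum_iw_i^2\le1/m$ give the bound on $F-F'$. ∎

**Proposition B.5.** *Let $\zeta>0$. For every $t\in\mathcal W(\beta,R)$ and $K\ge1$, some mixture $t'$ with at most $K$ components in $\Theta(\beta,R)$ satisfies $\mathrm{KL}(t,t')\le CK^{-2/p^*+\zeta}$.*

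*Proof.* By compactness of $\Theta(\beta,R)$ and lower semicontinuity of KL, we may assume that $t$ is a finite mixture.

We first derive a width bound of the kind proved in [12]. Fix $0<\gamma<1/p$ and put $b_l=(a_ld_l^\gamma)^{1/(1+\gamma)}$. By (B.2), we can choose $\delta$ so that $\sum_lb_l\le1/2$, and then $\sum_{\mathbf l}b_{\mathbf l}\le1$.

For an integer $m\ge1$, let $I=\{\mathbf l:\ d_{\mathbf l}\le m^{1+\gamma}a_{\mathbf l}\}$. We have $d_{\mathbf l}\le mb_{\mathbf l}$ on $I$, and $a_{\mathbf l}\le m^{-\gamma}b_{\mathbf l}$ outside $I$. Let $V$ be spanned by the constants and the spaces $V_{\mathbf l}$, $\mathbf l\in I$. Then $\dim V\le m+1$, and every function $e^{\ell_\eta}$ of the cell is within $m^{-\gamma}$ of $V$ in $L^2(\psi)$.

Apply Lemma B.4 to each $F_j$ in (B.5), and put $G_j=F_j-F_j'$. Then $\|G_j\|_2^2\le2m^{-1-2\gamma}$, and $G_j$ is orthogonal to the constants. Thus $t'=\sum_jz_j\psi_jF_j'$ is a probability mixture with at most $J(3m+5)$ components. By the Cauchy–Schwarz and Hölder inequalities and (B.4),
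$$\chi^2(t,t')\le\sum_jz_j\int\frac{G_j^2}{F_j'}\psi_j\le\sum_j\|G_j\|_2^{2-2/r}\|G_j\|_4^{2/r}\|1/F_j'\|_{2r}\le Cm^{-(1+2\gamma)(1-1/r)}.$$
As $\gamma\to1/p$ and $r\to\infty$, the exponent $(1+2\gamma)(1-1/r)$ tends to $1+2/p=2/p^*$. Bounded values of $K$ are covered by (C.1) and convexity. ∎

### B.5. A mixture that requires many clusters and many variables

**Proposition B.6.** *Let $\zeta>0$, let $\varepsilon$ be small enough, and let $Q\ge3\lceil\varepsilon^{-1/\beta}\rceil$. There is $s\in\mathcal W(\beta,R)$ such that $d_H(s,\mathcal S_{(K,\mathbf v)})\ge c\varepsilon$ whenever $K\le\varepsilon^{-p^*+\zeta}$ or $\operatorname{card}\mathbf v\le\varepsilon^{-1/\beta}$.*

*Proof.* *A large packing.* Fix an integer $k>2p^*/\zeta$, and put
$$d=\lfloor\varepsilon^{-p^*/(qk)}\rfloor,\qquad u=\tfrac12R_0d^{-\beta-q/2}.$$
Since $p^*=q/(\beta+q/2)$, we have $u^k\ge c\varepsilon$. We work first in $\mathbb R^d$.

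Let $\sigma$ be a family of independent uniform signs, indexed by the variables if $q=1$ and by the pairs of variables if $q=2$. Define $\theta_\sigma$ by $\mu_i=u\sigma_i$ in the first case and $E_{ij}=E_{ji}=u\sigma_{ij}$ in the second, all other entries being zero. Then $\|\theta_\sigma\|\le\frac12R_0d^{-\beta}$. For a centered function $G$ of $\sigma$ with $|G|\le1$, define the mixture
$$f_G=\mathbb E_\sigma[(1+G)\Phi_{\theta_\sigma}].$$

For a set $S$ of $qk$ variables, put $x_S=\prod_{i\in S}x_i$. Then $\int x_S\Phi_{\theta_\sigma}=u^kW_S(\sigma)$. Here $W_S=\prod_{i\in S}\sigma_i$ if $q=1$. If $q=2$, Wick's formula shows that $W_S$ is the sum of $\prod\sigma_{ij}$ over the perfect matchings of $S$. In both cases the $W_S$ are centered orthogonal polynomials of degree $k$ and norm at least one. Their number is $M=\binom d{qk}\ge c\varepsilon^{-p^*}$.

By hypercontractivity, $\mathbb E|\sum_S\lambda_SW_S|\ge3^{-k}\|\lambda\|$. By duality, the convex set $\{(\mathbb E\,GW_S)_S:\ |G|\le1/2\}$ contains the Euclidean ball of radius $3^{-k}/2$. Centering $G$ does not change these vectors. Hence there are $2^M$ mixtures $f_G$ whose moment vectors $(\int x_Sf_G)_S$ are at mutual distance at least $3^{-k}u^k/4$.

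Let $h=\sum_S\lambda_Sx_S$ with $\|\lambda\|=1$. For large $d$, hypercontractivity, (C.2) and (C.3) give
$$\int h^2\Phi_{\theta_\sigma}\le\|h\|^2_{L^4(\Phi_0)}\,\|\Phi_{\theta_\sigma}/\Phi_0\|_{L^2(\Phi_0)}\le2\cdot3^{qk}.$$
By (C.4), the $2^M$ mixtures are therefore at mutual Hellinger distance at least $c_1\varepsilon$.

*Few clusters.* Consider the marginals on $\mathbb R^d$ of the members of all models with $K\le\varepsilon^{-p^*+\zeta}$. They are mixtures with at most this many components and with the same parameter bounds. By (1.1) in dimension $d$, they are covered by
$$\exp\{C\varepsilon^{-p^*+\zeta}d^2\ln(1/\varepsilon)\}$$
sets of diameter at most $c_1\varepsilon/4$. By the choice of $k$, this number is less than $2^M$ for small $\varepsilon$. Some $f_G$ is thus at distance at least $c_1\varepsilon/4$ from all these marginals.

*Few variables.* Put $N=\lceil\varepsilon^{-1/\beta}\rceil\ge d$. Let $s$ be the product of this $f_G$ and of independent Gaussian coordinates of unit variance. Give them the mean $\frac12R_0(3N)^{-\beta}(2N)^{-1/2}$ for indices in $(N,3N]$, and mean zero otherwise. By the triangle inequality, $s\in\mathcal W(\beta,R)$.

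If $\operatorname{card}\mathbf v\le N$, then $N$ of the shifted variables lie outside $\mathbf v$. Their sum is symmetric under every member of $\mathcal S_{(K,\mathbf v)}$, whereas under $s$ it is positive with probability at least $1/2+c\varepsilon$. Since $d_H$ dominates total variation and decreases under marginalization, both cases of the statement follow. ∎

## C. Results for multivariate Gaussian densities

We use hypercontractivity in the following form [19, Chaps. 9 and 11]. A polynomial $h$ of degree at most $k$ in Gaussian variables, or in independent uniform signs, satisfies $\|h\|_r\le(r-1)^{k/2}\|h\|_2$ for $r\ge2$. Hölder's inequality then gives $\|h\|_2\le3^k\|h\|_1$.

For $\theta=(\mu,E)$ and $\Sigma=I+E$, the natural parameter is $\eta(\theta)=(\Sigma^{-1}\mu,I-\Sigma^{-1})\in\mathbb H$. It is Lipschitz on $\Theta(\beta,R)$, because $\|\mu\|\le R$ and $\|\Sigma_1^{-1}-\Sigma_2^{-1}\|_F\le\lambda_m^{-2}\|\Sigma_1-\Sigma_2\|_F$. Given $\psi=\Phi_{\theta_0}$ and $\eta=(b,B)\in\mathbb H$, let $\ell_\eta(x)$ be $b^\top x+\frac12x^\top Bx$ minus its mean under $\psi$.

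**Lemma C.1.** *For $\theta,\theta_0\in\Theta(\beta,R)$ and $\eta=\eta(\theta)-\eta(\theta_0)$,*
$$c\|\theta-\theta_0\|^2\le d_H^2(\Phi_\theta,\psi)\le\mathrm{KL}(\Phi_\theta,\psi)\le C\|\theta-\theta_0\|^2, \tag{C.1}$$
$$\Phi_\theta=\psi\,e^{\ell_\eta}\Big/\int\psi\,e^{\ell_\eta}. \tag{C.2}$$
*There is $C_0=C_0(R,\lambda_M)$ such that, for all $r\ge2$, $k\ge1$ and $\zeta_1,\dots,\zeta_k\in\mathbb H$,*
$$\Big\|\frac1{k!}\,\ell_{\zeta_1}\cdots\ell_{\zeta_k}\Big\|_{L^r(\psi)}\le\prod_{i=1}^kC_0r\|\zeta_i\|. \tag{C.3}$$

*Proof.* Let $\Delta=\mu-\mu_0$, and let $\tau_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$. They lie in a fixed compact subset of $(0,\infty)$, and $\sum_i(\tau_i-1)^2$ is comparable to $\|\Sigma-\Sigma_0\|_F^2$. We have
$$2\,\mathrm{KL}=\Delta^\top\Sigma_0^{-1}\Delta+\sum_i(\tau_i-1-\ln\tau_i)$$
and, by [17, Prop. C.3],
$$-\ln\Big(1-\frac{d_H^2}2\Big)=\frac14\Delta^\top(\Sigma+\Sigma_0)^{-1}\Delta+\frac12\sum_i\ln\frac{1+\tau_i}{2\sqrt{\tau_i}}.$$
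Both expressions are comparable to $\|\theta-\theta_0\|^2$, which is at most $4R^2$. This gives (C.1). Identity (C.2) is the exponential family form of the Gaussian density.

For $\zeta=(b,B)$,
$$\|\ell_\zeta\|_2^2=(b+B\mu_0)^\top\Sigma_0(b+B\mu_0)+\tfrac12\operatorname{tr}\{(B\Sigma_0)^2\}\le C\|\zeta\|^2 .$$
Hypercontractivity gives $\|\ell_\zeta\|_{rk}\le Crk\|\zeta\|$. Hölder's inequality and $k^k\le e^kk!$ then yield (C.3). ∎

Finally, for any densities $f,g$ and any function $h$, the Cauchy–Schwarz inequality gives
$$\Big|\int h(f-g)\Big|\le d_H(f,g)\Big\{2\int h^2(f+g)\Big\}^{1/2}. \tag{C.4}$$

## References

[1] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan, Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67** (2020).

[2] J. Beck and T. Fiala, "Integer-making" theorems. *Discrete Appl. Math.* **3** (1981) 1–8.

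[3] B. Carl, Entropy numbers, $s$-numbers, and eigenvalue problems. *J. Funct. Anal.* **41** (1981) 290–306.

[4] B. Carl, I. Kyrezi and A. Pajor, Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.* **60** (1999) 871–896.

[5] A. Cohen and R. DeVore, Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* **36** (2016) 1–12.

[6] N. Doss, Y. Wu, P. Yang and H.H. Zhou, Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Stat.* **51** (2023) 62–95.

[7] C.R. Genovese and L. Wasserman, Rates of convergence for the Gaussian mixture sieve. *Ann. Stat.* **28** (2000) 1105–1127.

[8] S. Ghosal and A.W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Stat.* **29** (2001) 1233–1263.

[9] Z. Jia, Y. Polyanskiy and Y. Wu, *Entropic characterization of optimal rates for learning Gaussian mixtures*. arXiv:2306.12308 (2023).

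[10] A.K.H. Kim and A. Guntuboyina, Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* **16** (2022) 1461–1484.

[11] D.R. Lewis, Finite dimensional subspaces of $L_p$. *Studia Math.* **63** (1978) 207–212.

[12] Y. Li and G. Zhang, *Nearly optimal Kolmogorov widths under holomorphic mappings*. arXiv:2608.05581 (2026).

[13] B.G. Lindsay, The geometry of mixture likelihoods: a general theory. *Ann. Stat.* **11** (1983) 86–94.

[14] D. López-Montero, A. Álvarez-López and M. Matabuena, *Gaussian mixture models in Hilbert spaces via kernel methods*. arXiv:2605.05996 (2026).

[15] Y. Makovoz, Random approximants and neural networks. *J. Approx. Theory* **85** (1996) 98–109.

[16] P. Massart, *Concentration inequalities and model selection*. Springer, Berlin (2007).

[17] C. Maugis and B. Michel, A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM: PS* **15** (2011) 41–68.

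[18] C. Maugis-Rabusseau and B. Michel, Adaptive density estimation for clustering with Gaussian mixtures. *ESAIM: PS* **17** (2013) 698–724.

[19] R. O'Donnell, *Analysis of Boolean functions*. Cambridge University Press (2014).

[20] G. Pisier, Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle 1980–1981*, exposé V, École Polytechnique (1981).

[21] S. Saha and A. Guntuboyina, On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Stat.* **48** (2020) 738–762.

[22] J.W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **24** (2024) 481–537.

[23] M. Talagrand, New concentration inequalities in product spaces. *Invent. Math.* **126** (1996) 505–563.

[24] X. Wang and Z. Li, *Sharp Hellinger risk of the multivariate Gaussian NPMLE*. arXiv:2611.31728 (2026).

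[25] Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence. *Ann. Stat.* **27** (1999) 1564–1599.
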